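\documentclass[journal]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cn}{\mathcal{C}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A Second Moment Proof of the Lower Bound for\\ One-Shot Non-Convex Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Each of $m$ machines draws $n$ Lipschitz functions on $[-1,1]^d$ from an unknown distribution and sends $B$ bits to a server, which must approximately minimize the mean function. Sharifnassab, Salehkaleybar, and Golestani proved that in the worst case the excess loss is at least $\max\big(1/(\sqrt n(mB)^{1/d}),\,1/\sqrt{mn}\big)$, up to a logarithmic factor. We give a short, self-contained proof of their theorem, including its explicit constants, in every dimension. The argument truncates a likelihood ratio and bounds a second moment. Its only tools are Hoeffding's lemma and the inequalities of Markov, Jensen, and Cauchy--Schwarz. It also weakens the hypotheses of the theorem and replaces the logarithmic factor by its square root.
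\end{abstract}

\begin{IEEEkeywords}
Federated learning, Communication constraints, Minimax lower bounds, Second moment method.
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}

\subsection{General Background}
\IEEEPARstart{S}{uppose} that $mn$ independent samples of a random loss function are divided equally among $m$ machines. Every machine may speak once, using $B$ bits, and a server must then choose a parameter in $[-1,1]^d$ whose expected loss is nearly minimal. This is the one-shot model of federated learning. It describes situations in which the data have to stay on the devices and repeated communication is too costly.

Convex losses in this model were studied in \cite{SSG-convex}. For general Lipschitz losses, Sharifnassab, Salehkaleybar, and Golestani \cite{SSG} proved that no algorithm can guarantee an excess loss smaller than roughly $n^{-1/2}\max\big((mB)^{-1/d},m^{-1/2}\big)$. This is the main theorem of their paper, and they complement it with an algorithm that attains the same rate up to polylogarithmic factors. The reason for the bound is easy to describe. There is room in the cube for $mB$ disjoint wells of radius about $(mB)^{-1/d}$, and the server receives only one bit per well. The proof in \cite{SSG}, however, takes many pages of entropy estimates.

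\subsection{Our Contributions}
We give a short proof of this lower bound. We keep the reduction of \cite{SSG} to the problem of finding one biased coin among $k=mB$ coins, and replace the analysis of that problem by three steps.
\begin{itemize}
\item We take the experiment in which all coins are fair as the reference, and discard likelihood ratios larger than $2$. Each machine is left with $k$ independent variables in $[0,2]$.
\item The Cauchy--Schwarz inequality bounds the chance of finding a coin in terms of the variance that the signals explain in that coin's variables.
\item A $B$-bit signal explains a total variance of at most $2B\ln2$. Hence most coins receive only a constant amount.
\end{itemize}
These steps take the place of Fano's inequality and of the mutual information bound \cite[Proposition~3]{SSG}, together with the four lemmas behind it. For the term $1/\sqrt{mn}$, a second use of Cauchy--Schwarz replaces the Berry--Esseen analysis of an optimal test.

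The resulting statement, Theorem~\ref{th:main}, is slightly stronger than the original. It has $\sqrt{\ln mB}$ in place of $\ln mB$, and it needs only $mB\ge2500$ and $mn\ge30$. The proof also covers non-integer values of $(mB)^{1/d}$ and the case $d=1$, which the constructions of \cite{SSG} do not treat explicitly. We do not revisit the upper bound.

\subsection{Related Works}
The coin problem is the hide-and-seek problem of Shamir \cite{Shamir}, who also compared it with the all-fair experiment. His bound for $n$ samples per machine requires a bias of order at most $1/n$, whereas a bias close to $1/\sqrt n$ is needed here.

Braverman et al.\ \cite{BGMNW} reached the scale $1/\sqrt n$ for the Gaussian version of the problem. They truncate the distributions so that the likelihood ratio is bounded, and we borrow this idea. They then combine a direct-sum theorem, a strong data processing inequality, the cut-and-paste property of protocols, and an inequality for Hellinger distances. Building on this work, Dagan and Shamir \cite[Theorem~1]{DS} proved a general result that applies to coins with bias of order $1/\sqrt{n\ln k}$. Together with the reduction of \cite{SSG}, it already gives the order of magnitude in Theorem~\ref{th:main}(a), with unspecified constants and failure probability $1/3$. These methods are heavier than ours, but they also apply to interactive protocols. See \cite{GHPS,KJ} for recent work on the information complexity of such problems.

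Han, \"Ozg\"ur, and Weissman \cite{HOW} avoided strong data processing inequalities by bounding the conditional mean of a sub-Gaussian vector. Acharya et al.\ \cite{ACST} used a bound of this kind for sparse mean estimation with one sample per machine, and also settled the case of a single biased coordinate in that setting. Our Lemma~\ref{lem:var} is a special case of this known bound (see \cite[Lemma~1.7]{ACST}), which in Boolean analysis is called the level-1 inequality \cite{OD}. We include its short proof. The main arguments of \cite{HOW,ACST} pass through Fano's inequality and mutual information, expand a likelihood ratio, and control the higher-order terms. We apply the lemma to the truncated likelihood ratios themselves, so that no expansion is needed for any $n$.

Finally, the truncated second moment method is a standard tool in detection theory \cite{BI}, and second moments of likelihood ratios of messages have been used in distributed testing \cite{ACT,SVZ}. Thus the individual tools below are known. Our contribution is a direct way of combining them that proves the whole theorem.

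\subsection{Outline}
Section~\ref{sec:def} fixes the model, and Section~\ref{sec:lower} states the bound and deduces the theorem of \cite{SSG} from it. Section~\ref{sec:proof} contains the proof, and Section~\ref{sec:disc} some closing comments. Two standard lemmas are proved in the appendices.

\section{Problem Definition}\label{sec:def}
Let $d,m,n,B$ be positive integers and let $\|\cdot\|$ be the Euclidean norm. Write $\mathcal F$ for the set of functions $f:[-1,1]^d\to\R$ with $|f(\theta)-f(\theta')|\le\|\theta-\theta'\|$ for all $\theta,\theta'$. A distribution $P$ on $\mathcal F$ determines the expected loss
\begin{equation}
F(\theta)=\E_{f\sim P}\big[f(\theta)\big].
\end{equation}
As in \cite{SSG}, we admit only distributions for which $F$ has a minimizer $\theta^*$ in the interior of the cube.

Each machine holds $n$ samples from $P$, and all $mn$ samples are independent. Let $U$ be a random seed that is independent of the samples. An \emph{estimator} consists of rules by which machine $i$ computes a signal $Y_i\in\{0,1\}^B$ from its own samples and $U$, and the server computes a point $\hat\theta\in[-1,1]^d$ from $Y_1,\ldots,Y_m$ and $U$. Different machines may follow different rules, and the seed accounts for both private and shared randomness. In particular, all estimators allowed in \cite{SSG} are included.

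\section{The Lower Bound}\label{sec:lower}
We state the two terms of the bound separately, since they hold under separate conditions.

\begin{theorem}\label{th:main}
Fix any $d\ge1$ and any estimator.
\begin{itemize}
\item[(a)] If $mB\ge2500$, then there is a distribution $P$ under which, with probability greater than $1/2$,
\begin{equation*}
F(\hat\theta)-F(\theta^*)\,\ge\,\frac{1}{6\sqrt n\,(mB)^{1/d}\sqrt{\ln mB}}.
\end{equation*}
\item[(b)] If $mn\ge30$, then there is a distribution $P$ under which, with probability greater than $1/2$,
\begin{equation*}
F(\hat\theta)-F(\theta^*)\,\ge\,\frac{1}{4\sqrt{mn}}.
\end{equation*}
\end{itemize}
\end{theorem}

We prove Theorem~\ref{th:main} in Section~\ref{sec:proof}. The theorem of \cite{SSG} is stated for a constant $\cn\ge1$ and for $m\ge M_\cn$, where $M_\cn$ is the least $m$ that satisfies five inequalities. Three of these are
\begin{equation}\label{eq:cond}
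\cn\sqrt{\ln mB}\ge15,\quad mB\ge10240,\quad mn\ge350000.
\end{equation}
They remain true when $m$ increases, and we do not need the other two.

\begin{corollary}[{\cite[Theorem~1]{SSG}}]\label{cor:ssg}
Let $\cn\ge1$ and $m\ge M_\cn$. Every estimator admits a distribution $P$ under which, with probability at least $1/2$, the excess loss $F(\hat\theta)-F(\theta^*)$ is at least
\begin{equation*}
\max\left(\frac{1}{\cn\sqrt n\,(mB)^{1/d}\ln mB},\ \frac1{4\sqrt{mn}}\right).
\end{equation*}
\end{corollary}
\begin{proof}
By \eqref{eq:cond}, both parts of Theorem~\ref{th:main} apply, and $\cn\ln mB\ge15\sqrt{\ln mB}$. Use part~(a) if the first term of the maximum is the larger one, and part~(b) otherwise.
\end{proof}

The excess loss is non-negative, so its expectation is at least half of this maximum. This is \cite[Corollary~1]{SSG}.

\section{Proof of Theorem~\ref{th:main}}\label{sec:proof}
Subsections~\ref{sub:class} and~\ref{sub:coin} reduce part~(a) to a statement about coins, which we prove in Subsection~\ref{sub:prop}. Part~(b) is proved in Subsection~\ref{sub:central}. Throughout, a coin flip takes values in $\{-1,1\}$.

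\subsection{A class of distributions}\label{sub:class}
We use the construction of \cite{SSG}, with a rounded grid and a larger bias. Let
\begin{equation}\label{eq:param}
k=mB,\qquad \epsilon=\frac1{3\sqrt{n\ln k}},\qquad \rho=\frac1{\lceil k^{1/d}\rceil}.
\end{equation}
The domain splits into at least $k$ cubes of edge $2\rho$. Let $p_1,\ldots,p_k$ be the centers of $k$ of them, and let $D_t$ be the open ball of radius $\rho$ around $p_t$. These balls are disjoint. For $x\in\{-1,1\}^k$, define
\begin{equation*}
f_x=-\sum_{t=1}^k x_th_t,\qquad h_t(\theta)=\max\big(\rho-\|\theta-p_t\|,\,0\big).
\end{equation*}
Then $f_x\in\mathcal F$. Indeed, if $\theta\in D_s$ and $\theta'\in D_t$ with $s\ne t$, then $\|p_s-p_t\|\ge2\rho$ gives
\begin{equation*}
|f_x(\theta)-f_x(\theta')|\le2\rho-\|\theta-p_s\|-\|\theta'-p_t\|\le\|\theta-\theta'\|.
\end{equation*}
For any other pair of points, all but at most one of the $1$-Lipschitz functions $h_t$ vanish at both.

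Let $P_t$ be the law of $f_x$ when $x_1,\ldots,x_k$ are independent coin flips, $x_t$ has mean $\epsilon$, and the others have mean $0$. Under $P_t$ we have $F=-\epsilon h_t$, whose minimizer is the interior point $p_t$. Since $\rho\ge1/(2k^{1/d})$, every $\theta\notin D_t$ satisfies
\begin{equation}\label{eq:gap}
F(\theta)-F(\theta^*)\,=\,\epsilon\rho\,\ge\,\frac1{6\sqrt n\,k^{1/d}\sqrt{\ln k}}.
\end{equation}

\subsection{Coin flipping}\label{sub:coin}
We may now regard the data of machine $i$ as $n$ flips $X^i_{1t},\ldots,X^i_{nt}$ of each coin $t=1,\ldots,k$. Let $\PP_t$ be the joint law of all flips and the seed when the samples come from $P_t$.

\begin{proposition}\label{prop:coin}
Let $k$ and $\epsilon$ be as in \eqref{eq:param}, with $k\ge2500$. If $A_1,\ldots,A_k$ are disjoint events determined by $(Y_1,\ldots,Y_m,U)$, then
\begin{equation}\label{eq:coin}
\frac1k\sum_{t=1}^k\PP_t(A_t)\,\le\,\frac13+\frac8{\sqrt k}+\frac2k\,<\,\frac12.
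\end{equation}
\end{proposition}

Apply the proposition to the events $A_t=\{\hat\theta\in D_t\}$. It gives an index $t$ with $\PP_t(\hat\theta\notin D_t)>1/2$. In view of \eqref{eq:gap}, Theorem~\ref{th:main}(a) then holds with $P=P_t$.

\subsection{Proof of Proposition~\ref{prop:coin}}\label{sub:prop}
The length of the signals enters through the following lemma, which is proved in Appendix~\ref{app:var}.

\begin{lemma}\label{lem:var}
Let $Z_1,\ldots,Z_k$ be independent random variables in $[0,2]$, and let $Y$ be any random variable with at most $2^B$ values. Then
\begin{equation*}
\sum_{t=1}^k\var\big(\E[Z_t\mid Y]\big)\,\le\,2B\ln2.
\end{equation*}
\end{lemma}

It suffices to prove \eqref{eq:coin} for each fixed value of $U$. We therefore assume that $Y_i$ is a function of the flips of machine $i$, and that the events $A_t$ are determined by the signals. Let $\PP_0$, $\E_0$, and $\var_0$ refer to the experiment in which all coins are fair. Define
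\begin{equation*}
L_{it}=\prod_{j=1}^n\big(1+\epsilon X^i_{jt}\big),\qquad Z_{it}=L_{it}\,\one\{L_{it}\le2\}.
\end{equation*}
Under $\PP_0$, the variables $L_{it}$ are independent and have mean $1$. The density of $\PP_t$ with respect to $\PP_0$ is $\prod_{i=1}^mL_{it}$.

\emph{Step 1: Truncation.} With $r=6\ln k$, we have
\begin{equation*}
\begin{split}
\PP_t(L_{it}>2)\,&=\,\E_0\big[L_{it}\one\{L_{it}>2\}\big]\,\le\,2^{1-r}\,\E_0\big[L_{it}^r\big]\\
&\le\,2^{1-r}e^{nr^2\epsilon^2/2}\,=\,2k^{2-6\ln2}\,\le\,2k^{-2},
\end{split}
\end{equation*}
where the second inequality uses $L_{it}\le\exp\big(\epsilon\sum_jX^i_{jt}\big)$ and Hoeffding's lemma (Appendix~\ref{app:hoeffding}). Since $m\le k$, a union bound over the machines gives
\begin{equation}\label{eq:trunc}
\PP_t(A_t)\,\le\,q_t+\frac2k,
\end{equation}
where
\begin{equation*}
q_t\,\triangleq\,\PP_t\Big(A_t\cap\big\{\max_iL_{it}\le2\big\}\Big)\,=\,\E_0\Big[\one_{A_t}\prod_{i=1}^mZ_{it}\Big].
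\end{equation*}

\emph{Step 2: Second moment.} Let
\begin{equation*}
R_{it}=\E_0[Z_{it}\mid Y_i],\qquad V_t=\sum_{i=1}^m\var_0(R_{it}).
\end{equation*}
The pairs $(Z_{it},Y_i)$, for $i=1,\ldots,m$, are independent. Hence $R_{1t},\ldots,R_{mt}$ are independent, and their product equals $\E_0\big[\prod_iZ_{it}\mid Y_1,\ldots,Y_m\big]$. Consequently,
\begin{equation}\label{eq:second}
\begin{split}
q_t^2\,&=\,\Big(\E_0\Big[\one_{A_t}\prod_{i=1}^mR_{it}\Big]\Big)^2\,\le\,\PP_0(A_t)\prod_{i=1}^m\E_0\big[R_{it}^2\big]\\
&\le\,\PP_0(A_t)\prod_{i=1}^m\big(1+\var_0(R_{it})\big)\,\le\,\PP_0(A_t)\,e^{V_t},
\end{split}
\end{equation}
where the first inequality is Cauchy--Schwarz, and the second holds because $0\le\E_0[R_{it}]\le\E_0[L_{it}]=1$.

\emph{Step 3: Averaging.} Applying Lemma~\ref{lem:var} to each machine, we obtain
\begin{equation*}
\sum_{t=1}^kV_t\,\le\,2mB\ln2\,=\,2k\ln2.
\end{equation*}
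Thus at most $k/3$ indices have $V_t>6\ln2$, and for these we use $q_t\le1$. For all other indices, \eqref{eq:second} gives $q_t\le8\sqrt{\PP_0(A_t)}$. Therefore,
\begin{equation*}
\sum_{t=1}^kq_t\,\le\,\frac k3+8\sum_{t=1}^k\sqrt{\PP_0(A_t)}\,\le\,\frac k3+8\sqrt k,
\end{equation*}
where the last step uses Cauchy--Schwarz and the disjointness of the $A_t$. Together with \eqref{eq:trunc}, this is the first inequality in \eqref{eq:coin}. For $k\ge2500$, the bound is at most $1/3+0.16+0.0008<1/2$. Proposition~\ref{prop:coin} follows.\hfill$\square$

\subsection{The centralized lower bound}\label{sub:central}
For part~(b), the server may as well see all $N=mn\ge30$ samples. We use two coins and three candidate minimizers. In this subsection, let
\begin{equation*}
a=0.95,\qquad\epsilon=0.28/\sqrt N,
\end{equation*}
and let $p_1=(a,0,\ldots,0)$, $p_2=-p_1$, and $p_3=0$. Write $g(\theta)=\min_s\|\theta-p_s\|$. For $x\in[-1,1]^2$, define
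\begin{equation*}
\begin{split}
\ell_x(\theta)&=x_1\max(\theta_1,0)+x_2\max(-\theta_1,0),\\
f_x(\theta)&=a\,\ell_x(\theta)+(1-a)\,g(\theta).
\end{split}
\end{equation*}
Both $\ell_x$ and $g$ are $1$-Lipschitz, so $f_x\in\mathcal F$. For $t=1,2,3$, let $P_t$ be the law of $f_x$ when $x$ is a pair of independent coin flips with the mean vector $\mu$ listed below. Then $F=f_\mu$, and its values at the candidates are
\begin{equation*}
\begin{array}{c|c|ccc}
t&\mu&F(p_1)&F(p_2)&F(p_3)\\ \hline
1&(-\epsilon,0)&-a^2\epsilon&0&0\\
2&(0,-\epsilon)&0&-a^2\epsilon&0\\
3&(\epsilon,\epsilon)&a^2\epsilon&a^2\epsilon&0
\end{array}
\end{equation*}
The function $\ell_\mu$ is $\epsilon$-Lipschitz, and $a\epsilon<1-a$ because $N\ge30$. Hence, if $p_s$ is a candidate nearest to $\theta$, then
\begin{equation*}
F(\theta)\,\ge\,F(p_s)+(1-a-a\epsilon)\|\theta-p_s\|\,\ge\,F(p_s).
\end{equation*}
In particular, the minimizer of $F$ under $P_t$ is the interior point $p_t$. Let $A_t$ be the event that $p_t$ is the candidate nearest to $\hat\theta$, with ties broken by the smallest index. Under $P_t$, the excess loss outside $A_t$ is at least
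\begin{equation*}
a^2\epsilon\,=\,\frac{0.2527}{\sqrt N}\,>\,\frac1{4\sqrt N}.
\end{equation*}

As before, let $\PP_t$ be the joint law of the flips and the seed under $P_t$, and let $\PP_0$ be their law when both coins are fair. The density $\Lambda_t$ of $\PP_t$ with respect to $\PP_0$ has one independent factor $1\pm\epsilon X$ for each biased flip $X$. Each factor has mean $1$ and second moment $1+\epsilon^2\le e^{\epsilon^2}$. There are $N$ factors for $t=1,2$, and $2N$ factors for $t=3$. Thus
\begin{equation*}
\begin{split}
\var_0(\Lambda_1)=\var_0(\Lambda_2)\,&\le\,e^{0.0784}-1\,<\,0.29^2,\\
\var_0(\Lambda_3)\,&\le\,e^{0.1568}-1\,<\,0.42^2.
\end{split}
\end{equation*}
An indicator has variance at most $1/4$, so Cauchy--Schwarz gives
\begin{equation*}
\PP_t(A_t)-\PP_0(A_t)\,=\,\cov_0(\one_{A_t},\Lambda_t)\,\le\,\tfrac12\sqrt{\var_0(\Lambda_t)}.
\end{equation*}
Summing over the three disjoint events, we obtain
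\begin{equation*}
\sum_{t=1}^3\PP_t(A_t)\,<\,1+\frac{0.29+0.29+0.42}2\,=\,\frac32.
\end{equation*}
Hence $\PP_t(A_t)<1/2$ for some $t$. This proves part~(b), and with it Theorem~\ref{th:main}.\hfill$\square$

\section{Discussions}\label{sec:disc}
Two choices account for the brevity of the proof. The first is the reference measure. In \cite{SSG}, each hypothesis is compared with the mixture of all $k$ hypotheses. The coins are dependent under this mixture, and much of the work goes into showing that it is nearly uniform and carrying the error through entropy computations. Under $\PP_0$, the coins are exactly independent.

The second choice is to work with a second moment. It factors over the machines and bounds the probability of success directly. It needs only the inequality $\E_0[Z_{it}]\le1$, so the truncated measures are never renormalized. Moreover, after Step~1 the parameters $n$ and $\epsilon$ play no role, and there is no contraction coefficient to estimate.

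The factorization in Step~2 relies on the independence of the signals. The proof is therefore specific to the one-shot model, and it does not replace the methods of \cite{BGMNW,DS} for interactive protocols. A polylogarithmic gap also remains between Theorem~\ref{th:main} and the upper bound of \cite{SSG}, and we do not determine the correct power of the logarithm.

\appendices

\section{A Concentration Inequality}\label{app:hoeffding}

\begin{lemma}[Hoeffding \cite{Hoeffding}]\label{lem:hoeffding}
If $X$ takes values in an interval of length $2$, then $\E\big[e^{\lambda(X-\E X)}\big]\le e^{\lambda^2/2}$ for all $\lambda\in\R$.
\end{lemma}
\begin{proof}
Let $\psi(\lambda)$ be the logarithm of the left-hand side. Then $\psi(0)=\psi'(0)=0$. Also, $\psi''(\lambda)$ is the variance of $X$ under the law reweighted by $e^{\lambda X}$, so it is at most $1$.
\end{proof}

\section{Proof of Lemma~\ref{lem:var}}\label{app:var}
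Let $W=(Z_t-\E Z_t)_{t\le k}$. For each value $y$ of positive probability, let $v_y=\E[W\mid Y=y]\in\R^k$. Then
\begin{equation*}
\begin{split}
\PP(Y=y)\,e^{\|v_y\|^2}\,&\le\,\E\big[\one\{Y=y\}\,e^{\langle v_y,W\rangle}\big]\\
&\le\,\E\big[e^{\langle v_y,W\rangle}\big]\,\le\,e^{\|v_y\|^2/2},
\end{split}
\end{equation*}
where the first inequality is Jensen's inequality given $Y=y$, and the last is Lemma~\ref{lem:hoeffding} applied to the independent coordinates of $W$. Dividing by $e^{\|v_y\|^2/2}$ and summing over $y$ gives $\E\big[e^{\|v_Y\|^2/2}\big]\le2^B$. By Jensen's inequality again,
\begin{equation*}
\sum_{t=1}^k\var\big(\E[Z_t\mid Y]\big)\,=\,\E\big[\|v_Y\|^2\big]\,\le\,2B\ln2,
\end{equation*}
as claimed.\hfill$\square$

\end{document}
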